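# Sharp complexity bounds under the Leray–Schauder condition for contractions and locally cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivalued mixed variational inequality; Leray–Schauder condition; Radial retraction; Cocoerciveness; Oracle complexity

**Abstract.** Alleche solved mixed variational inequalities whose operator is cocoercive only on a ball by combining a Leray–Schauder boundary condition with the radial retraction. We determine how far this approach can go. On the unit ball of $\ell_p^n$, $1\le p<\infty$, approximate fixed points of $\delta$-Lipschitzian mappings ($\delta\le1$) satisfying the boundary condition can be found at a cost independent of $n$ if and only if $\delta\kappa_p\le1$, where $\kappa_p$ is the Lipschitz constant of the radial retraction of $L_p$. Above this threshold, randomized methods need exponentially many evaluations in the ball, even for strict contractions and a fixed small accuracy. In the Euclidean case we find, for every $N$, the exact optimal residual of deterministic methods with $N$ evaluations in dimension at least $2N+2$. A method attaining it is given, and it applies to multivalued mappings with nonconvex values.

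## 1. Introduction

Given a closed convex set $C\subset\mathbb R^n$, a multivalued mapping $F$ and a convex subdifferentiable function $\varphi:C\to\mathbb R$, the multivalued mixed variational inequality asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solutions are the fixed points of a multivalued mapping $H$, which is contractive or nonexpansive under suitable assumptions on $F$ (see [1,2]).

Alleche [1] showed that these assumptions are needed only on a ball. Then $H$ may send points out of the ball. In [1, Theorem 4.2] this is handled by assuming the Leray–Schauder boundary condition and composing $H$ with the radial retraction, which is nonexpansive for the Euclidean norm. No rate is given there.

For contractions, the boundary condition gives a fixed point in every Banach space (see [9,10,19]). For nonexpansive self-mappings of a ball, Halpern's iteration [11] has residual $O(1/N)$ in every normed space (see [4,21]). In Hilbert space the optimal residual for globally defined mappings is exactly $2R/(N+1)$, where $R$ is the initial distance to a fixed point (see [15,20]). One might therefore expect that a better method could dispense with the Euclidean norm in [1] and reach Halpern's rate.

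In this paper, we show that both expectations fail, and we find the sharp limit in each case.

First, let $\kappa_p$ be the radial constant of $L_p$, $1\le p<\infty$, which exceeds $1$ unless $p=2$. If $H$ is $\delta$-Lipschitzian on the unit ball of $\ell_p^n$, satisfies the boundary condition, and $\delta\kappa_p\le1$, then the radial retraction gives a dimension-free method. Our main result, Theorem 3.4, says that no method works beyond this range. For $1/\kappa_p<\delta<1$, reaching a fixed small residual takes $e^{cn}$ evaluations in the ball, even for randomized methods and single-valued $\delta$-contractions.

Second, under the assumptions of [1, Theorem 4.2] with the least admissible regularization parameter, we compute the exact optimal residual of deterministic methods with $N$ evaluations, for $n\ge2N+2$. We allow cocoerciveness on a ball of radius $r$ and the boundary condition at a radius $R\le r$. The bound $2R/(N+1)$ remains attainable for all $N$ if and only if $r\ge2R/\sqrt3$. For $R=r$ it is attainable only when $N\le4$, and the optimal residual is asymptotic to $r\ln N/(2N)$.

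The last section compares these results with those known for self-mappings.

## 2. Preliminaries and fixed point formulation

Let $B_r$ be the closed ball of radius $r$ about the origin for a norm $\|\cdot\|$ on $\mathbb R^n$. Assume $0\in C$ and put $D=C\cap B_r$. Let $H:D\to2^C$ have nonempty compact values.

- $H$ is *$\delta$-Lipschitzian* for the Hausdorff metric $d_H$ if and only if
$$\forall x,x'\in D,\ \forall y\in H(x),\ \exists y'\in H(x'):\qquad\|y-y'\|\le\delta\|x-x'\|.\tag{2.1}$$
Its graph is then compact. It is a *contraction* if $\delta<1$ and *nonexpansive* if $\delta=1$.
- For $0<R\le r$, $H$ satisfies the *Leray–Schauder condition* $(\mathrm{LS}_R)$ if $x\ne\theta y$ whenever $x\in C$, $\|x\|=R$, $y\in H(x)$ and $0<\theta<1$.
- The *residual* of $x\in D$ is $\operatorname{dist}(x,H(x))$.

For problem (1.1) we use the Euclidean norm and, for $\alpha>0$, set
$$h(x,w)=\operatorname*{argmin}_{y\in C}\Big\{\frac\alpha2\|y-x\|^2+\langle w,y-x\rangle+\varphi(y)\Big\},\qquad H(x)=\{h(x,w)\mid w\in F(x)\}.\tag{2.2}$$
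The fixed points of $H$ are the solutions of (1.1) in $D$ [1, Lemma 2.3]. The mapping $F$ is *projectively $\gamma$-cocoercive* on $D$ if, for all $x,x'\in D$ and $w\in F(x)$, some $w'\in F(x')$ satisfies
$$\gamma\|w-w'\|^2\le\gamma\, d_H^2(F(x),F(x'))\le\langle w-w',x-x'\rangle.$$

The assumptions of [1, Theorem 4.2] are the following: $C$ is compact; $F$ is closed, bounded, nonempty-valued and projectively $\gamma$-cocoercive on $D$; $\alpha\ge1/(2\gamma)$; and $H$ satisfies $(\mathrm{LS}_r)$. Under these assumptions $H$ has compact values and is nonexpansive [1, Theorem 4.1].

A *method with $N$ evaluations* chooses $N$ points of $D$ successively and then outputs a point of $D$. Each choice may depend in any way on the previous answers and, for a randomized method, on a random seed. An evaluation at $x'$ returns some $y'\in H(x')$, related by (2.1) to the preceding pair $(x,y)$ if there is one. This is the information used by [1, Algorithm 4.1].

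Our lower bounds use single-valued mappings, so they also hold when the whole set $H(x')$ is returned. Evaluations outside $D$ would be useless, since the assumptions allow any values there.

We use two classical results.

- *Hoeffding's inequality.* If $X_1,\dots,X_n$ are independent and each takes values in an interval of length $l$, then their average exceeds its expectation by $t>0$ with probability at most $e^{-2nt^2/l^2}$.
- *Kirszbraun's theorem.* A nonexpansive mapping from a subset of Euclidean $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

## 3. Complexity with locally Lipschitzian mappings

In this section $r=R=1$, and $f(x)=x/\max\{1,\|x\|\}$ is the radial retraction. It is $2$-Lipschitzian for every norm [6]. For $1\le p<\infty$ put
$$\kappa_p=\sup_Y\frac{\|Y-\mathbb EY\|_p}{\|Y\|_p},$$
where $Y$ runs over the nonzero real random variables with finitely many values. Then $\kappa_1=2$ and $\kappa_2=1$. Franchetti [8] identified $\kappa_p$ with the radial constant of $L_p$ and proved that, for $1<p<\infty$ and $1/p+1/p'=1$,
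$$\kappa_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'}.$$
In particular, $\kappa_p>1$ for $p\ne2$. Our proofs use only the definition of $\kappa_p$. We include the short proof of the following known bound.

**Lemma 3.1.** *The radial retraction of $\ell_p^n$ is $\kappa_p$-Lipschitzian.*

**Proof.** Let $\|x\|>1$, suppose that no coordinate of $x$ vanishes, and put $e=x/\|x\|$. Given $v\in\mathbb R^n$, let $Y$ take the value $v_i/e_i$ with probability $|e_i|^p$. Then $f'(x)v=(v-(\mathbb EY)e)/\|x\|$, so
$$\|f'(x)v\|\le\|Y-\mathbb EY\|_p\le\kappa_p\|Y\|_p=\kappa_p\|v\|.$$
Inside the ball $f'$ is the identity. Thus the Lipschitzian mapping $f$ has $\|f'\|\le\kappa_p$ almost everywhere. □

The positive result is Nadler's iteration [16] combined with the retraction used in [1].

**Theorem 3.2.** *Suppose that $f$ is $\kappa$-Lipschitzian, that $H:D\to2^C$ is $\delta$-Lipschitzian and satisfies $(\mathrm{LS}_1)$, and that $\delta\kappa\le1$. Then a point of residual at most $\varepsilon\in(0,1/2]$ can be found with $O(\varepsilon^{-1}\ln(1/\varepsilon))$ evaluations, with an absolute constant. If $\delta\kappa<1$, then $O(\ln(1/\varepsilon))$ evaluations suffice, with a constant depending only on $\delta\kappa$.*

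**Proof.** Take $t\in(0,1]$ with $\rho=t\delta\kappa<1$. Start from $x_0=0$ and $y_0\in H(0)$. Put $x_{k+1}=f(ty_k)\in D$ and choose $y_{k+1}\in H(x_{k+1})$ by (2.1). Then
$$\|y_{k+1}-y_k\|\le\|x_{k+1}-x_k\|\le\rho^k.$$
Hence $(x_k,y_k)$ converges to a pair with $y^*\in H(x^*)$ and $x^*=f(ty^*)$. Condition $(\mathrm{LS}_1)$ excludes $\|ty^*\|>1$, so $x^*=ty^*$. It follows that
$$\|y_N-x_N\|\le\frac{1-t}{t}+\frac{2\rho^N}{1-\rho}.$$
Take $t=1/(1+\varepsilon/2)$ for the first assertion and $t=1$ for the second. □

We now show that the condition $\delta\kappa_p\le1$ cannot be relaxed by any method. After a rescaling, we may write the norm of $\ell_p^n$ as
$$\|x\|=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p}.$$
Put $\mathbf 1=(1,\dots,1)$ and $\bar x=\frac1n\sum_ix_i$. Then $\|\mathbf 1\|=1$ and $\bar x\le\|x\|$.

**Lemma 3.3.** *Let $\xi$ be a random variable with finitely many values such that $\mathbb E\xi=0$ and $a=\|\xi-1\|_p<b=\|\xi\|_p$. Let $0<\eta<b$. There is $c_1>0$ such that, for every $n$, a vector $Z$ of $n$ independent copies of $\xi$ satisfies*

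1. *$\mathbb P\big(\|Z-\mathbf 1\|>a+\eta\ \text{ or }\ |\bar Z|>\eta/8\big)\le3e^{-c_1n}$;*
2. *$\mathbb P\big(\|Z-v\|<b-\eta\big)\le e^{-c_1n}$ for every $v\in\mathbb R^n$ with $\bar v\le0$.*

**Proof.** The first assertion follows from Hoeffding's inequality.

For the second, put $A=1+\max|\xi|$. Let $\psi(u)=|u|^p$ on $[-A,A]$, continued by its tangent lines outside this interval. Then $\psi$ is convex and $pA^{p-1}$-Lipschitzian, and $\psi(u)\le|u|^p$ everywhere.

The convex function $g(t)=\mathbb E\psi(\xi-t)$ has $g(1)=a^p<b^p=g(0)$. Hence $g(t)\ge b^p$ for $t\le0$, and
$$\mathbb E\,\frac1n\sum_i\psi(Z_i-v_i)=\frac1n\sum_ig(v_i)\ge g(\bar v)\ge b^p.$$
The average on the left is at most $\|Z-v\|^p$. Its terms are independent, and each lies in an interval of length $2pA^p$. Apply Hoeffding's inequality again. □

**Theorem 3.4.** *Let $1\le p<\infty$ and $1/\kappa_p<\delta<1$. There are $\varepsilon_0,c>0$ and $n_0$, depending only on $p$ and $\delta$, with the following property. For every $n\ge n_0$ and every randomized method with at most $e^{cn}$ evaluations, there is a single-valued $\delta$-contraction $H:B_1\to\ell_p^n$ such that*

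1. *$H$ satisfies $(\mathrm{LS}_1)$;*
2. *$H$ has a fixed point of norm at most $1-\varepsilon_0$;*
3. *the output has residual greater than $\varepsilon_0$ with probability at least $1-e^{-cn}$.*

The values of $H$ will lie on a curve $\Gamma$ which starts outside the ball and ends inside it. The radial projection of $\Gamma$ moves faster than $\Gamma$ itself. This allows a contraction to send the projection of $\Gamma(s)$ to a later point of $\Gamma$, which gives the boundary condition. The direction of $\Gamma$ changes slowly with $\ln s$, and one evaluation in the ball uncovers it on only a bounded number of new scales.

**Proof.** *Step 1: constants.* Choose $Y$ with $\delta\|Y-\mathbb EY\|_p>\|Y\|_p$. Then $\mathbb EY\neq0$, and we normalize so that $\mathbb EY=-1$. The variable $\xi=Y+1$ has mean zero, and $1\le a<\delta b$ in the notation of Lemma 3.3. Put $A=1+\max|\xi|\ge1+b>2$. Fix $\eta\in(0,1/2]$ so small that
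$$L:=b-4\eta\quad\text{satisfies}\quad a+\eta\le\delta L.$$
In particular $L\ge1$. Choose $\sigma\in(0,1)$ close to $1$, then a large integer $m$, and then an integer $M\ge m$, so that
$$A(1-\sigma)+2A\sigma^m+2A(2m/M)^{1/p}\le\eta.\tag{3.1}$$
This implies $\sigma^M\le1/(4A)\le\min\{1/6,L/b\}$.

By Taylor's formula, $\|\lambda\mathbf 1+W\|=\lambda+\bar W+O(\|W\|_\infty^2)$ for $1/2\le\lambda\le3/2$ and $\|W\|_\infty\le1/4$, with a constant depending only on $p$. Fix $S\in(0,\eta/(4A)]$ so small that this error term is at most $\eta s/8$ in absolute value whenever $\|W\|_\infty\le As$ and $s\le S$. Put
$$\varepsilon_0=\eta S/6,\qquad c=c_1/4,\qquad N=\lfloor e^{cn}\rfloor,\qquad K=(2N+4)M,$$
and $s_j=\sigma^{K-j}S$ for $0\le j\le K$.

*Step 2: the mapping.* Let $n\ge M$, and split the coordinates into $M$ blocks, each of size at most $2n/M$. Let $Z_1$ consist of $n$ independent copies of $\xi$. Obtain $Z_{j+1}$ from $Z_j$ by replacing the coordinates in block $j \bmod M$ with new independent copies. Each $Z_j$ has the law of $Z_1$, and $Z_j$ is independent of $(Z_1,\dots,Z_i)$ when $j\ge i+M$.

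Put $j(t)=1$ on $[0,s_1]$ and $j(t)=j$ on $(s_{j-1},s_j]$ for $2\le j\le K$. For $0\le s\le S$ and $1\le j\le K$, define
$$W(s)=\int_0^sZ_{j(t)}\,dt,\qquad\Gamma(s)=\Big(1+\frac S2-s\Big)\mathbf 1+W(s),\qquad u_j=\mathbf 1+s_jZ_j.$$
Finally, for $x\in B_1$, let
$$\tau(x)=\min\Big\{S,\ \max\Big\{s_0,\ \max_{1\le j\le K}\frac{(b-\eta)s_j-\|x-u_j\|}{L}\Big\}\Big\},\qquad H(x)=\Gamma(\tau(x)).\tag{3.2}$$

Call $(Z_j)$ *regular* if $\|Z_j-\mathbf 1\|\le a+\eta$ and $|\bar Z_j|\le\eta/8$ for all $j\le K$. By Lemma 3.3, this fails with probability at most $3Ke^{-c_1n}$. In Steps 3 and 4 we assume regularity. Then $\Gamma$ is $(a+\eta)$-Lipschitzian and $\tau$ is $1/L$-Lipschitzian, so $H$ is a $\delta$-contraction.

*Step 3: the radial projection of the curve.* We have $\|W(s)\|_\infty\le As$ and $|\bar W(s)|\le\eta s/8$. The choice of $S$ gives
$$\Big|\,\|\Gamma(s)\|-\Big(1+\frac S2-s\Big)\Big|\le\frac{\eta s}4.\tag{3.3}$$
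In particular, $|1-\|\Gamma(s)\||\le S\le1/2$, and
$$\|\Gamma(S)\|\le1-\frac S4,\qquad\|\Gamma(s)\|\ge1+\frac S4\quad\text{for }s\le\frac S6.\tag{3.4}$$
Write $\hat\Gamma(s)=\Gamma(s)/\|\Gamma(s)\|$. The vector
$$\hat\Gamma(s)-\mathbf 1-W(s)=\frac{(1+S/2-s-\|\Gamma(s)\|)\,\mathbf 1+(1-\|\Gamma(s)\|)\,W(s)}{\|\Gamma(s)\|}$$
has norm at most $2(\eta s/4+SAs)\le\eta s$.

Now let $s\in[s_{j-1},s_j]$. For $\sigma^ms_j<t\le s$, the vectors $Z_{j(t)}$ and $Z_j$ differ on at most $m$ blocks, so their distance is at most $2A(2m/M)^{1/p}$. For smaller $t$ their distance is at most $2A$. By (3.1),
$$\|W(s)-s_jZ_j\|\le A(s_j-s)+\int_0^s\|Z_{j(t)}-Z_j\|\,dt\le\eta s_j.$$
Together these estimates give
$$\|\hat\Gamma(s)-u_j\|\le2\eta s_j\qquad\text{for }s\in[s_{j-1},s_j].\tag{3.5}$$

*Step 4: the boundary condition and the fixed point.* Suppose that $x\in B_1$ has $s=\tau(x)<S$, and choose $j$ with $s\in[s_{j-1},s_j]$. By (3.2), $(b-\eta)s_j-\|x-u_j\|\le Ls\le Ls_j$, so $\|x-u_j\|\ge3\eta s_j$. Hence (3.5) yields
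$$\|x-\hat\Gamma(s)\|\ge\eta s>0.\tag{3.6}$$

If $\|x\|=1$ and $x=\theta H(x)$ with $0<\theta<1$, then $s=\tau(x)$ satisfies $\|\Gamma(s)\|>1$ and $x=\hat\Gamma(s)$. By (3.4) we have $s<S$, and this contradicts (3.6). Thus $(\mathrm{LS}_1)$ holds.

By Brouwer's theorem $f\circ H$ has a fixed point $x^*$, and $(\mathrm{LS}_1)$ gives $x^*=H(x^*)$. Put $s=\tau(x^*)$. Then $s>S/6$ by (3.4). If $s=S$, then $\|x^*\|\le1-S/4$. Otherwise (3.6) gives $1-\|x^*\|=\|x^*-\hat\Gamma(s)\|\ge\eta S/6$. In both cases $\|x^*\|\le1-\varepsilon_0$.

*Step 5: what the method learns.* We use a truncation argument that is familiar from lower bounds for randomized convex optimization (see [7]). For $1\le i\le K-M$, define $\tau_i$ and $H_i$ by (3.2) with the inner maximum restricted to $j\le i$. Then
$$\tau_i\le (b/L)s_i\le s_{i+M},$$
so $H_i$ depends only on $Z_1,\dots,Z_{i+M}$.

Run the method with its $k$th evaluation answered by $H_{2kM}$. We may assume that it uses exactly $N$ evaluations. Let $x_1,\dots,x_N$ be the points chosen and $x_{N+1}$ the output. The point $x_k$ depends only on the seed and on $Z_1,\dots,Z_{(2k-1)M}$. It is therefore independent of $Z_j$ for each $j>2kM$.

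Since $x_k\in B_1$, the vector $v=(x_k-\mathbf 1)/s_j$ has $\bar v\le0$. By Lemma 3.3, outside an event of probability at most $(N+1)Ke^{-c_1n}$,
$$\|x_k-u_j\|\ge(b-\eta)s_j\qquad\text{for all }k\le N+1\text{ and }2kM<j\le K.$$
In that case the terms omitted from (3.2) are nonpositive, so $\tau(x_k)=\tau_{2kM}(x_k)$ for every $k$. The run therefore coincides with the run on $H$, and
$$\tau(x_{N+1})\le s_{K-M}=\sigma^MS\le S/6.$$
If $(Z_j)$ is also regular, then (3.4) gives $\|H(x_{N+1})-x_{N+1}\|\ge S/4>\varepsilon_0$.

Thus the probability that $(Z_j)$ is irregular, or that the output has residual at most $\varepsilon_0$, is at most
$$(N+4)Ke^{-c_1n}\le30MN^2e^{-4cn}\le e^{-cn}$$
for large $n$. By averaging, there is a regular sequence for which the method succeeds with probability at most $e^{-cn}$. □

As a corollary, the threshold is exact.

**Corollary 3.5.** *Let $1\le p<\infty$ and $0<\delta\le1$. Let $\mathcal N(n,\varepsilon)$ be the least number of evaluations with which a randomized method reaches residual at most $\varepsilon$, with probability at least $1/2$, for every single-valued $\delta$-Lipschitzian $H:B_1\to\ell_p^n$ satisfying $(\mathrm{LS}_1)$.*

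1. *If $\delta\le1/\kappa_p$, then $\sup_n\mathcal N(n,\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *If $\delta>1/\kappa_p$, then $\mathcal N(n,\varepsilon)=e^{\Theta(n)}$ for every sufficiently small fixed $\varepsilon>0$.*

*Bounds that hold for all norms and all dimensions exist for every $\varepsilon$ if and only if $\delta\le1/2$.*

**Proof.** The first assertion follows from Lemma 3.1 and Theorem 3.2. The lower bound in the second is Theorem 3.4, applied with a slightly smaller constant if $\delta=1$.

For the upper bound, $H$ has a fixed point as in Step 4. It suffices to evaluate $H$ on an $\varepsilon/2$-net of $B_1$, and there is such a net with at most $(1+4/\varepsilon)^n$ points. The last assertion holds because $f$ is always $2$-Lipschitzian and $\kappa_1=2$. □

**Example 3.1.** Franchetti's formula gives $\kappa_4\approx1.21$. On the unit ball of $\ell_4^n$ and under $(\mathrm{LS}_1)$, contractions with constant $0.8$ are therefore solved with $O(\ln(1/\varepsilon))$ evaluations in every dimension. Contractions with constant $0.85$ require exponentially many.

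## 4. Complexity with locally cocoercive multivalued mappings

We now return to the Euclidean norm and fix $0<R\le r$. The first lemma locates a fixed point from one point of the graph. Beyn and Rieger [3, Theorem 1] proved a localization result of this kind for convex-valued one-sided Lipschitzian mappings. Here the values need not be convex.

**Lemma 4.1.** *Let $G:\mathbb R^n\to2^{\mathbb R^n}$ be nonexpansive, with nonempty compact values and bounded range. If $y\in G(x)$, then $G$ has a fixed point $z$ with*
$$\|y\|^2-\|x\|^2\le2\|z\|\,\|y-x\|.$$

**Proof.** We may assume $y\ne x$. Let $e=(y-x)/\|y-x\|$ and let $P$ be the orthogonal projection onto $e^\perp$. For $s>0$, start from $(x_0,y_0)=(x,y)$, put
$$x_{k+1}=Py_k+\big(\langle e,x\rangle+(k+1)s\big)e,$$
and choose $y_{k+1}\in G(x_{k+1})$ by (2.1).

Write $A_k=\langle e,y_k\rangle$ and $l_k=\|P(y_k-x_k)\|$. Then $l_0=0$, and (2.1) reads $l_{k+1}^2+(A_{k+1}-A_k)^2\le l_k^2+s^2$. Hence
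$$l_k^2+\sum_{j<k}(A_{j+1}-A_j)^2\le ks^2.\tag{4.1}$$
The Cauchy–Schwarz inequality gives $|A_k-A_0|\le ks$, so $\langle e,x_k+y_k\rangle\ge\langle e,x+y\rangle$.

Let $k\ge1$ be the first index with $\langle e,y_k-x_k\rangle\le0$. Since $G$ has bounded range, this index exists and $ks$ stays bounded as $s\to0$. By (4.1), $l_k\le s\sqrt k$ and $|\langle e,y_k-x_k\rangle|\le s+s\sqrt k$. Thus $\|y_k-x_k\|\to0$ as $s\to0$. Any cluster point $z$ of these $y_k$ is a fixed point of $G$, and
$$2\langle e,z\rangle\ge\langle e,x+y\rangle=\frac{\|y\|^2-\|x\|^2}{\|y-x\|}.\qquad\square$$

**Lemma 4.2.** *If $H:D\to2^C$ is nonexpansive and satisfies $(\mathrm{LS}_R)$, then*
$$\|y\|^2-\|x\|^2\le2R\|y-x\|\qquad\forall x\in D,\ \forall y\in H(x).\tag{4.2}$$

**Proof.** Let $G=H\circ P_D$, where $P_D$ is the metric projection onto $D$. We claim that, for $0<t<1$, the mapping $tG$ has no fixed point of norm at least $R$.

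Otherwise, by compactness, there is a least such $t>0$, with $z=tw$, $w\in G(z)$ and $\|z\|\ge R$. Since $z\in C$, condition $(\mathrm{LS}_R)$ forces $\|z\|>R$. For $t'<t$, Nadler's iteration for $t'G$, started with the points $z$ and $t'w$, converges to a fixed point within distance $(t-t')\|w\|/(1-t')$ of $z$. For $t'$ close to $t$, this contradicts minimality and proves the claim.

If (4.2) failed for $(x,y)$, it would fail for $(x,ty)$ with some $t\in(0,1)$. Lemma 4.1 applied to $tG$ would then contradict the claim. □

For $\lambda\ge0$ define
$$m_0=1,\qquad a_k=1+\lambda+m_{k-1},\qquad m_k=1-\frac1{a_k},\qquad q_k=\frac{dm_k}{d\lambda}.$$
Thus $q_0=0$, $q_k=(1+q_{k-1})/a_k^2$ and $m_k(0)=1/(k+1)$.

**Lemma 4.3.** *Let $N\ge1$.*

1. *For $k\ge1$,*
$$m_k(\lambda)=\min_{v\in\mathbb R^k}\Big\{(1-v_1)^2+\sum_{i=1}^{k-1}(v_i-v_{i+1})^2+v_k^2+\lambda\|v\|^2\Big\}.\tag{4.3}$$
*In particular, $m_k$ is positive and concave.*
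2. *The function $q_N$ is positive and decreases strictly to $0$ as $\lambda\to\infty$.*
3. *For $0\le k\le N$, the ratio $q_k/q_N$ is at most $1$ and is nondecreasing in $\lambda$.*

**Proof.** By induction and homogeneity, the minimum in (4.3) equals $\min_t\{(1-t)^2+(\lambda+m_{k-1})t^2\}=1-1/a_k$.

Since $m_1<m_0$, the recursions show that $m_k$ and $a_k$ decrease with $k$, and then that $q_k$ increases with $k$. Put $\nu_0=0$ and $\nu_k=-q_k'/q_k$ for $k\ge1$. Differentiation gives
$$\nu_k=\frac{q_{k-1}}{1+q_{k-1}}\,\nu_{k-1}+\frac{2(1+q_{k-1})}{a_k}.$$
By induction, $\nu_k$ is positive for $k\ge1$ and increases with $k$. Hence $q_N'<0$, and $(\ln(q_k/q_N))'=\nu_N-\nu_k\ge0$ for $1\le k\le N$. Finally, $q_N\to0$ because $a_N\ge1+\lambda$ and $q_{N-1}\le q_{N-1}(0)$. □

Let $E_N(R,r)$ be the largest $\varepsilon\ge0$ such that
$$\varepsilon^2+\lambda r^2\le2R\,\varepsilon\,m_N(\lambda)\quad\text{for some }\lambda\ge0.\tag{4.4}$$
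The admissible pairs $(\varepsilon,\lambda)$ form a compact set, which contains $(2R/(N+1),0)$. The next two theorems show that $E_N(R,r)$ is the exact optimal residual.

**Theorem 4.4.** *There is a deterministic method with $N$ evaluations, depending only on $N$ and $r$, whose output has residual at most $E_N(R,r)$ for every nonexpansive $H:D\to2^C$ satisfying $(\mathrm{LS}_R)$. In particular, its residual is at most $E_N(r,r)$ under the assumptions of [1, Theorem 4.2].*

**Proof.** Put $\beta=r^2/q_N$ and $g_k=q_k\beta$. By Lemma 4.3, $\beta$ increases continuously to $+\infty$, each $g_k$ is nondecreasing, and $g_k\le g_N=r^2$.

Start from $x_0=0$, $y_0\in H(0)$ and $\lambda_0=0$. For $0\le k<N$, put
$$\lambda_{k+1}=\min\big\{\lambda\ge0\ \big|\ \|y_k\|^2\le g_k(\lambda)+\beta(\lambda)\big\},\qquad x_{k+1}=\frac{y_k}{a_{k+1}(\lambda_{k+1})},\tag{4.5}$$
and choose $y_{k+1}\in H(x_{k+1})$ by (2.1). The output is $x_N$; the point $y_N$ is needed only for the analysis. Since $g_k+\beta=a_{k+1}^2g_{k+1}$, we have
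$$\|x_k\|^2\le g_k(\lambda_k),\quad\text{with equality if }\lambda_k>0.\tag{4.6}$$
Also $x_{k+1}$ lies on the segment from $0$ to $y_k\in C$. So all the iterates belong to $D$.

Put $d_k=\|y_k\|^2-\|x_k\|^2$ and
$$\Phi_k(\lambda)=m_k(\lambda)d_k-\lambda\|x_k\|^2-\|y_k-x_k\|^2.$$
We prove by induction that $\Phi_k(\lambda_k)\ge0$. For $k=0$ the function $\Phi_0$ vanishes. Assume the inequality for some $k<N$. Then $d_k\ge0$, so $\Phi_k$ is concave, with $\Phi_k'=q_kd_k-\|x_k\|^2$. Write $\mu=\lambda_{k+1}$.

- If $\mu>\lambda_k$, then $\|y_k\|^2=g_k(\mu)+\beta(\mu)$, and $\|x_k\|^2\le g_k(\mu)$ by (4.6). Hence $d_k\ge\beta(\mu)$ and $\Phi_k'(\mu)\ge0$.
- If $\mu<\lambda_k$, then $\|y_k\|^2\le g_k(\mu)+\beta(\mu)$, and $\|x_k\|^2=g_k(\lambda_k)\ge g_k(\mu)$. Hence $d_k\le\beta(\mu)$ and $\Phi_k'(\mu)\le0$.

In every case, concavity gives $\Phi_k(\mu)\ge\Phi_k(\lambda_k)\ge0$.

Now put $a=a_{k+1}(\mu)$ and $\zeta=(a-1)^2-a\mu$. Substituting $y_k=ax_{k+1}$, $m_k(\mu)=a-1-\mu$ and $m_{k+1}(\mu)=1-1/a$, we obtain
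$$\frac1a\Phi_k(\mu)=\zeta\|x_{k+1}\|^2-\|x_{k+1}-x_k\|^2,\qquad a\,\Phi_{k+1}(\mu)=\zeta\|x_{k+1}\|^2-\|y_{k+1}-y_k\|^2.$$
By (2.1), the second quantity is at least the first. This completes the induction.

Finally, let $\varepsilon=\|y_N-x_N\|$. By (4.6), $\lambda_N\|x_N\|^2=\lambda_Nr^2$. Lemma 4.2 then gives
$$\varepsilon^2+\lambda_Nr^2\le m_N(\lambda_N)\,d_N\le2R\,\varepsilon\,m_N(\lambda_N).$$
Hence $\varepsilon\le E_N(R,r)$. □

The lower bound uses a cyclic shift, as in Park and Ryu [20], and a resisting oracle in the sense of [17]. Here the shift has to be compatible with a fixed point only on a section of the ball, and this permits a larger residual.

**Theorem 4.5.** *Let $n\ge2N+2$, $\gamma>0$, $\alpha=1/(2\gamma)$, $C=B_{3r}$ and $\varphi=0$. For every deterministic method with $N$ evaluations, there is a single-valued $\gamma$-cocoercive $F$ on $B_r$ such that the mapping (2.2) satisfies $(\mathrm{LS}_R)$ and the output has residual at least $E_N(R,r)$. This remains true if the evaluations also return $F$.*

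**Proof.** Let $\varepsilon=E_N(R,r)$, take $\lambda$ as in (4.4), and put $b=\sqrt{2R\varepsilon}$. Denote the evaluation points by $x_0,\dots,x_{N-1}$ and the output by $x_N$.

When $x_k$ is announced, choose a unit vector $e_{k+1}$ orthogonal to $x_0,\dots,x_k$ and to $e_1,\dots,e_k$. If $k<N$, give the answer
$$be_1+x_k+\sum_{i=1}^k\langle x_k,e_i\rangle(e_{i+1}-e_i).$$
Let $U$ be the orthogonal mapping with $e_1\mapsto e_2\mapsto\dots\mapsto e_{N+1}\mapsto e_1$ which fixes the orthogonal complement of these vectors. Define $T(x)=be_1+Ux$ on $X=B_r\cap e_{N+1}^\perp$. Every $x_k$ lies in $X$, and every answer equals $T(x_k)$.

For $x\in X$, apply (4.3) with $v_i=\langle x,e_i\rangle/b$. This gives
$$\|T(x)-x\|^2\ge b^2m_N(\lambda)-\lambda r^2\ge\varepsilon^2.$$
The set $\{T(x)-x\mid x\in X\}$ is compact and convex. So there is a unit vector $u$ with $\langle u,T(x)-x\rangle\ge\varepsilon$ on $X$.

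Put $z=Ru$. Since $\langle e_1,Ux\rangle=0$ on $X$,
$$\|T(x)-z\|^2-\|x-z\|^2=b^2-2\langle z,T(x)-x\rangle\le0\qquad\forall x\in X.$$
By Kirszbraun's theorem, $T$ extends to a nonexpansive mapping of $\mathbb R^n$ with $T(z)=z$.

If $\|x\|=R$ and $0<\theta<1$, then $\|x/\theta-z\|>\|x-z\|$, so $T(x)\ne x/\theta$. Thus $T$ satisfies $(\mathrm{LS}_R)$. Moreover $T(B_r)\subset B_{3r}$. The operator $F=\alpha(I-T)$ is $\gamma$-cocoercive, and (2.2) gives $H=T$ on $B_r$. The values of $F$ and $H$ determine each other, and $\|T(x_N)-x_N\|\ge\varepsilon$. □

**Corollary 4.6.** *Put $\chi_N(\omega)=\cosh\big((N+\frac12)\omega\big)/\sinh\big((N+1)\omega\big)$. Then*
$$E_N(R,r)=\sup_{\omega>0,\ R\chi_N(\omega)\ge r}2\sinh\frac\omega2\,\Big(R\chi_N(\omega)+\sqrt{R^2\chi_N(\omega)^2-r^2}\Big).\tag{4.7}$$
*Moreover:*

1. *$E_N(R,r)=\dfrac{2R}{N+1}$ if and only if $\dfrac{r^2}{R^2}\ge\dfrac{2N(2N+1)}{3(N+1)^2}$. This holds for all $N$ exactly when $r\ge2R/\sqrt3$. For $R=r$ it holds exactly when $N\le4$.*
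2. *$E_N(r,r)\sim\dfrac{r\ln N}{2N}$ as $N\to\infty$.*

**Proof.** Put $\lambda=4\sinh^2(\omega/2)$. By induction, $a_k=\sinh((k+1)\omega)/\sinh(k\omega)$, and hence $m_N=\sqrt\lambda\,\chi_N(\omega)$. Solving (4.4) for $\varepsilon$ gives (4.7); the case $\lambda=0$ is the limit $\omega\to0$. Logarithmic differentiation shows that $\chi_N$ is strictly decreasing.

For the first assertion, put $\varepsilon_1=2R/(N+1)$. The recursion gives $q_N(0)=N(2N+1)/(6(N+1))$, so the stated condition is $2R\varepsilon_1q_N(0)\le r^2$. If it fails, then (4.4) holds strictly for $\varepsilon_1$ and small $\lambda>0$, and so $E_N>\varepsilon_1$. If it holds, concavity gives
$$2Rm_N(\lambda)\le\varepsilon_1+\lambda r^2/\varepsilon_1\qquad\forall\lambda\ge0.\tag{4.8}$$
Suppose that $(\varepsilon,\lambda)$ satisfies (4.4) with $\varepsilon>\varepsilon_1$. Comparison with (4.8) gives $\lambda r^2\ge\varepsilon\varepsilon_1>\varepsilon_1^2$. At the parameter $\varepsilon_1^2/r^2$, inequality (4.8) says that $R\chi_N\le r$. Hence $R\chi_N<r$ at $\lambda$, which is incompatible with (4.4).

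For the second assertion, write
$$\chi_N(\omega)=e^{-\omega/2}\,\frac{1+e^{-(2N+1)\omega}}{1-e^{-(2N+2)\omega}}.$$
At $\omega=c\ln N/N$ and for large $N$, this exceeds $1$ if $0<c<1/2$ and is less than $1$ if $c=1/2$. The first fact gives the asymptotic lower bound. The second restricts (4.7) to $\omega<\ln N/(2N)$.

Put $\omega_N=\sqrt{\ln N}/N$, so that $\chi_N(\omega_N)\to1$. For admissible $\omega\ge\omega_N$, the expression in (4.7) is $(1+o(1))r\omega$, uniformly. For $\omega\le\omega_N$ it is at most $2rm_N=O(r\omega_N)$, because $m_N$ increases with $\lambda$. □

For problem (1.1), Theorem 4.4 gives the following algorithm.

**Algorithm 4.1.** *Step 0.* Fix $N$, $r$ and $\alpha\ge1/(2\gamma)$. Take $x_0=0$, $w_0\in F(0)$ and $k=0$.

*Step 1.* Compute $y_k=h(x_k,w_k)$ and obtain $x_{k+1}$ from (4.5). If $k+1=N$, output $x_N$.

*Step 2.* Choose $w_{k+1}\in F(x_{k+1})$ related to $w_k$ by projective cocoerciveness. Increase $k$ by one and return to Step 1.

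## 5. Self-mappings: discussion and conclusion

For $\ell_p$-contractions of a cube into itself, polynomially many evaluations in $n$ and $\ln(1/\varepsilon)$ suffice (see [12,22]). The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [14] concern Brouwer fixed points of general Lipschitzian mappings. Theorem 3.4 gives an exponential bound for contractions with a fixed constant, once the self-mapping property is weakened to the Leray–Schauder condition.

Continuation arguments (see [10,19]) follow the fixed points of $tH$ from $t=0$ to $t=1$, with steps that depend on the distance from these points to the sphere. The Leray–Schauder condition gives no lower bound on this distance, and our examples exploit that. We have not determined the optimal cost when such a bound is prescribed.

**Remark 5.1.** Corollary 3.5 does not extend to $p=\infty$. In that case coordinatewise truncation $P$ is a nonexpansive retraction onto the ball. For single-valued nonexpansive $H$ satisfying $(\mathrm{LS}_1)$ and $t<1$, the fixed point of $tH$ is the unique fixed point of $P\circ tH$. The proof of Theorem 3.2 therefore works with $P$ in place of $f$, for every $\delta\le1$.

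**Remark 5.2.** As long as $\lambda_k=0$, formula (4.5) is Halpern's iteration with Lieder's parameters [15]. Adaptive anchoring has been studied for self-mappings [13], and adaptive steps that keep Krasnoselskii–Mann iterates in the domain appear in [5]. Rule (4.5) keeps the iterates in the ball and is exactly optimal among deterministic methods when $n\ge2N+2$. For $r\ge2R/\sqrt3$ it recovers the bound of [15,20] using only local evaluations. We make no claim of exact optimality for randomized methods or in lower dimensions.

In conclusion, the radial retraction used in [1] gives a dimension-free method in $\ell_p^n$, $p<\infty$, for every $\delta\le1$ for which such a method exists. Under the Euclidean assumptions of [1, Theorem 4.2], the best residual that a deterministic method can guarantee in all dimensions is exactly $E_N(r,r)$.
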